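# Link Rate Selection under a False Ordering with Constrained Batched Thompson Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Constrained Batched Thompson Sampling (CBTS) gives zero prior probability to every channel on which a faster rate is more reliable than a slower one. We ask what it does on such a channel. We prove that it still finds the best rate, with almost surely logarithmic regret, however badly the ordering fails. Its expected regret, in contrast, obeys a dichotomy. Outside a null set of channels, an explicit inequality decides whether it is $\mathcal O(\log T)$ or at least $T/(\log T)^C$, and no intermediate power of $T$ occurs. The worst case lies on the scale of iterated logarithms. With $N$ rates the expected regret is always $\mathcal O(T/(\log^{(N-1)}T)^c)$, while for every $d$ some channel with $\mathcal O(d^2)$ rates has expected regret at least $T/\log^{(d)}T$.**

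***Index Terms*—link rate selection, batched online learning, Thompson Sampling, model misspecification**

## I. Introduction

A transmitter that sees only ACK/NACK feedback must learn which link rate gives the highest throughput. This is a multi-armed bandit problem with a useful piece of side information: faster rates are expected to fail more often.

Gupta et al. [2] build this ordering into Thompson Sampling (TS) by restricting the posterior to decreasing vectors, and prove a high-probability logarithmic regret bound. Chen et al. [1] combine that restriction with the doubling batches of [3]. The resulting algorithm, CBTS, needs only $\mathcal O(N\log T)$ policy updates and performs well in their simulations. Vinjam et al. [4] study the same ordered posterior without batching.

However, these works all take the ordering to be true. It can fail, for example when the rates come from different MIMO modes of 802.11n [5]. The true channel then lies outside the support of the prior, and no amount of data removes the error.

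Existing results on misspecification do not say what happens next. A wrong reward model can cause linear regret [6], and misspecified TS can settle into self-confirming beliefs [7]. Optimized bandit algorithms also have heavy regret tails and are fragile to errors in the noise model [8]. The closest positive result is due to Banerjee and Gopalan [9]. They prove sublinear regret for $\epsilon$-greedy and LinUCB on instances where the fitted model selects the best arm under every allocation of samples.

In this paper, we analyze CBTS on arbitrary channels. Our condition for logarithmic expected regret is an analogue of the condition in [9], and we show that it is also necessary, apart from its boundary. Where it fails, CBTS nevertheless converges almost surely, but rare runs waste time of exponential, or even iterated exponential, length. To our knowledge, these are the first regret results for order-constrained TS under a false ordering.

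## II. Problem Formulation

There are $N\ge2$ rates $0<r_1<\dots<r_N$. Each transmission at rate $r_i$ succeeds independently with probability $\theta_i\in(0,1)$. **No ordering of the $\theta_i$ is assumed.** The throughputs $\mu_i=r_i\theta_i$ have a unique maximizer, whose index we write as $\star$.

Let $i(t)$ be the index used in slot $t$. The pathwise and expected regrets are

$$\hat R(T)=\sum_{t=1}^T(\mu_\star-\mu_{i(t)}),\qquad R(T)=\mathbb E[\hat R(T)].$$

We also call the indices arms, and write $[a,b]$ for an interval of arms. The $d$-fold iterates of $\log$ and $\exp$ are $\log^{(d)}$ and $\exp^{(d)}$, and $D$ is the Bernoulli KL divergence. The positive constants $c,C$ depend only on the rates and the channel, and may change from line to line.

## III. Constrained Batched Thompson Sampling on Arbitrary Channels

### A. Algorithm Description

Let $\Theta=\{\lambda\in[0,1]^N:\lambda_1\ge\dots\ge\lambda_N\}$. Let $n_i=n_i(t)$ count the uses of arm $i$ before slot $t$. Of these, $m_i$ were recorded at the last policy update, with $\alpha_i$ successes. In each slot, CBTS [1] draws a fresh sample from

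$$\pi(d\lambda)\propto\mathbb I(\lambda\in\Theta)\prod_{i}\lambda_i^{\alpha_i}(1-\lambda_i)^{m_i-\alpha_i}\,d\lambda. \tag{1}$$

It uses the arm that maximizes $r_i\lambda_i$, and we say that this arm *wins*. The policy is updated whenever some count reaches a power of two.

The only property of the batches that we use is $n_i/2\le m_i\le n_i$, so all results also hold without batching. We assume exact samples from (1), as produced by rejection sampling. As noted in [4], the sequential sampler of [2] has a different law.

### B. Performance Analysis

*Theorem 1:* For every channel and every $z\ge1$, with probability at least $1-Ce^{-z}$,

$$\hat R(T)\le C\log T+\exp^{(\star)}(Cz)\quad\text{for all }T\ge1.$$

Consequently, $\limsup_T\hat R(T)/\log T\le C$ almost surely, and

$$R(T)=\mathcal O\big(T/(\log^{(\star-1)}T)^c\big).$$

*Proof:* See Appendix B. ∎

*Remark:* An unreliable arm $j<\star$ holds down the samples of arm $\star$, since $\lambda_\star\le\lambda_j$. But $j$ collects data only when it wins, and a faster arm can win with a smaller success probability. This limits how much evidence $j$ can accumulate against $\star$.

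*Definition 1 (Shadow margin):* Let

$$\sigma(\theta)=\max\{\mu_k-r_\star\theta_j:\ j\le\star,\ k\notin[j,\star]\}.$$

Thus $\sigma>0$ means that the best arm, if held to the reliability of a slower arm $j$, would lose to an arm outside $[j,\star]$. Every correctly ordered channel has $\sigma<0$.

*Theorem 2:*

(a) If $\sigma(\theta)<0$, then $R(T)=\mathcal O(\log T)$.

(b) If $\sigma(\theta)>0$, then $R(T)\ge T/(\log T)^C$ for all large $T$.

*Proof:* See Appendices C and D. ∎

*Remark:* In case (b), arm $j$ leads for $M$ slots and is then overtaken by $k$, with probability at least $M^{-C}$. Its data then hide $\star$ for $e^{cM}$ slots. During that wait, $k$ gathers exponentially many samples, which can hide further arms in turn. The next theorem iterates this effect.

*Theorem 3:* Let $d\ge1$ and $N=(d+3)(d+4)/2$. For any $N$ rates, there is a channel on which

$$R(T)\ge T/\log^{(d)}T\quad\text{for all large }T.$$

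*Proof:* See Appendix E. ∎

## IV. Examples

Consider the 802.11g rates $(6,9,12)$ Mbit/s with $\theta=(0.9,x,0.6)$ and $x<0.8$. The best rate is 12 Mbit/s, and $\sigma$ has the sign of $5.4-12x$. The theorems give the following.

| Range of $x$ | Ordering | Almost sure regret | Expected regret |
|---|---|---|---|
| $0.6\le x<0.8$ | true | $\mathcal O(\log T)$ | $\mathcal O(\log T)$ |
| $0.45<x<0.6$ | false | $\mathcal O(\log T)$ | $\mathcal O(\log T)$ |
| $0<x<0.45$ | false | $\mathcal O(\log T)$ | $T^{1-o(1)}$, but $o(T)$ |

For $\theta=(0.3,0.8,0.5)$ we have $\star=2$ and $\sigma>0$. Theorems 1 and 2 then give $R(T)=T/(\log T)^{\Theta(1)}$.

A large violation can be harmless. If the ordering is completely reversed, so that $\theta_1<\dots<\theta_N$, then $\sigma<0$ and the expected regret is logarithmic.

## V. Conclusion

A false ordering never prevents CBTS from finding the best rate, but it can raise the expected regret from logarithmic to nearly linear. The sign of $\sigma$ determines which case occurs. On the null set $\sigma=0$ we have only Theorem 1. We also leave open the worst-case number of iterated logarithms, which our bounds place between about $\sqrt{2N}$ (for the sizes in Theorem 3) and $N-1$.

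## Appendix A: Posterior Estimates

Write $\rho=\max_i r_i/r_{i+1}<1$, $V(\lambda)=\max_i r_i\lambda_i$ and $p_i=\pi(i\text{ wins})$. Fix $u\in(1,2]$ with $u^8\rho<1$ and $u^4\mu_i<\mu_\star$ for all $i\ne\star$. Some proofs take $u$ closer to 1. Put

$$\delta=\tfrac18(1-1/u)\min_i\min\{\theta_i,1-\theta_i\}.$$

When a proof involves several channels, we use a common $u$ and the smallest $\delta$.

Let $L_i(y)=m_iD(\alpha_i/m_i,y)$, with $L_i=0$ if $m_i=0$. Set $L(\lambda)=\sum_iL_i(\lambda_i)$, let $\hat\lambda$ minimize $L$ on $\Theta$, and let $J=L-L(\hat\lambda)$. Then $J$ is convex and nonnegative on $\Theta$, and $\pi\propto e^{-J}$. Finally, define

$$X_{a,b}(y)=\sum_{i=a}^b(\alpha_i-m_iy).$$

The first lemma is a standard scaling argument for log-concave measures.

*Lemma 1:* For $\eta\in(0,1)$, measurable $A\subseteq\Theta$ and $\xi\in\Theta$,

$$\pi(A)\le\eta^{-N}e^{-(1-\eta)\inf_AJ},\qquad \pi(\|\lambda-\xi\|_\infty\le\eta)\ge\eta^Ne^{-J(\xi)}.$$

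*Proof:* The map $\phi(\lambda)=(1-\eta)\xi+\eta\lambda$ sends $\Theta$ into $\Theta\cap\{\|\lambda-\xi\|_\infty\le\eta\}$. By convexity,

$$\int_{\phi(\Theta)}e^{-J}\ge\eta^Ne^{-J(\xi)}\int_\Theta e^{-\eta J}.$$

Since $e^{-\eta J}\ge e^{-J}$, the second bound follows. Taking $\xi=\hat\lambda$ gives $\int_\Theta e^{-\eta J}\le\eta^{-N}\int_\Theta e^{-J}$, which implies the first. ∎

In particular, if $i$ wins at $\xi$ by a margin bounded below by a constant, then $p_i\ge ce^{-J(\xi)}$.

The next lemma uses the level-set description of isotonic regression [10]. We set $\lambda_0=1$.

*Lemma 2:* For $a\le b$ and $y>0$,

$$\pi(b\text{ wins},\ \lambda_b\ge uy)\le2^Nu^{X_{a,b}(y)/2}, \tag{2}$$

$$\pi\big(u\lambda_b\le\min\{y,\lambda_{a-1}\}\big)\le2^Nu^{-\min_{a'\in[a,b]}X_{a',b}(y)/2}. \tag{3}$$

*Proof:* Let $W_k(s)=-X_{1,k}(s)$, $W_0=0$ and $k_\lambda(s)=\#\{i:\lambda_i>s\}$. Since $L_i'(s)=(m_is-\alpha_i)/(s(1-s))$,

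$$L(\lambda)-L(\xi)=\int_0^1\frac{W_{k_\lambda(s)}(s)-W_{k_\xi(s)}(s)}{s(1-s)}\,ds \tag{4}$$

for $\lambda\in\Theta\cap(0,1)^N$ and $\xi\in\Theta$.

For $k>k'$, the difference $W_k-W_{k'}$ is nondecreasing in $s$. The smallest minimizer of $k\mapsto W_k(s)$ is therefore nonincreasing in $s$, so it equals $k_\xi(s)$ almost everywhere for some $\xi\in\Theta$. Hence

$$J(\lambda)\ge\int_0^1\big(W_{k_\lambda(s)}(s)-\min_kW_k(s)\big)\frac{ds}s.$$

On the event in (2), $\lambda_{b+1}\le\rho\lambda_b$ if $b<N$. For $s\in(\lambda_b/u,\lambda_b)$ we thus have $k_\lambda(s)=b$ and $W_b(s)-W_{a-1}(s)\ge-X_{a,b}(y)$. So $J\ge-X_{a,b}(y)\log u$.

On the event in (3), each $s\in(\lambda_b,u\lambda_b)$ has $k=k_\lambda(s)\in[a-1,b-1]$ and $W_k(s)-W_b(s)\ge X_{k+1,b}(y)$. So $J\ge\min_{a'}X_{a',b}(y)\log u$.

In both cases, apply Lemma 1 with $\eta=1/2$. ∎

Let $x_i$ minimize $L_i$ on $[\theta_i-\delta,\theta_i+\delta]$, so that $\theta_i/u\le x_i\le u\theta_i$. For $z\ge1$, call the data *$z$-regular* if $\sum_iL_i(x_i)\le z$.

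We generate the outcomes of each arm in advance on a *tape*, with $s_i(m)$ successes among its first $m$ entries. Put

$$Z=\sum_i\sup_{m\ge1}\ \min_{|y-\theta_i|\le\delta}mD(s_i(m)/m,y).$$

If $Z\le z$, the data are $z$-regular in every slot.

*Lemma 3:*

(a) For $z$-regular data,

$$\begin{aligned}X_{i,i}(y)&\ge cn_i-Cz&&\text{if }y\le\theta_i/u,\\ X_{i,i}(y)&\le Cz-cn_i&&\text{if }y\ge u\theta_i.\end{aligned} \tag{5}$$

Moreover, moving any coordinates $\lambda_i$ toward $x_i$, without passing it, increases $L$ by at most $z$.

(b) $\mathbb E[e^{(1+c)Z}]<\infty$.

(c) If at most $h$ entries of each tape are altered, then $Z\le Ch$ with probability tending to 1 as $h\to\infty$.

*Proof:* (a) Pinsker's inequality gives

$$|\alpha_i-m_i\theta_i|\le\delta m_i+\sqrt{m_iz/2}\le2\delta m_i+z/\delta,$$

which implies (5). By convexity, $L_i(y)\le L_i(\lambda_i)+L_i(x_i)$ for $y$ between $\lambda_i$ and $x_i$.

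(b) If $|v-\theta_i|>\delta$ and $y$ is the endpoint $\theta_i\pm\delta$ nearer to $v$, then $D(v,\theta_i)\ge D(v,y)+2\delta^2$ and $D(v,y)\le C$. Also, $\mathbb P(s_i(m)=vm)\le e^{-mD(v,\theta_i)}$. For small $c$, the required moment of the $i$th term of $Z$ is therefore at most $1+\sum_m(m+1)e^{-\delta^2m}$. The terms are independent.

(c) By the strong law, with probability tending to 1 the altered tapes satisfy $|s_i(m)-m\theta_i|\le\delta m/2+2h$ for all $m$. Then only $m<4h/\delta$ contribute to the supremum, each at most $Cm$. ∎

Combining (2) and (5), $z$-regular data satisfy

$$\pi(i\text{ wins},\ \lambda_i\ge u^2\theta_i)\le e^{Cz-cn_i}. \tag{6}$$

## Appendix B: Proof of Theorem 1

Comparing the selection probabilities of a suboptimal arm and the best arm is an idea of Agrawal and Goyal [11]. Here the gaps between the rates supply an extra factor $p_j^c$. We set $p_0=1$.

*Lemma 4:* There is a constant $\epsilon>0$ with the following property. Let $0\le j<\star$ and $K\ge1$. Suppose that the data are $K$-regular and that $n_i\le\epsilon n_\star+K$ for all $j<i<\star$. Then

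$$p_j\le e^{CK}p_j^{\,c}\,p_\star, \tag{7}$$

$$p_i\le e^{CK}(e^{-cn_i}+e^{-cn_\star}). \tag{8}$$

Here (8) holds for $i=j$ if $j\ge1$, and for every $i\ne\star$ if $j=0$.

*Proof:* Let $q=\theta_\star/u$ and $y_0=\min_i\theta_i/u$. By (5) and the bound $X_{i,i}\ge-n_i$, a small enough $\epsilon$ gives

$$X_{a,\star}(q)\ge cn_\star-CK\qquad(j<a\le\star). \tag{9}$$

If $i$ wins with $\lambda_i<u^2\theta_i$, then $u\lambda_\star\le q$. If $i=j$, then also $u\lambda_\star\le\lambda_j$. So (8) follows from (6), and from (3) with $a=j+1$ and (9).

For (7), first let $j\ge1$. Let $J_0$ be the infimum of $J$ over the points of $\Theta\cap(0,1)^N$ at which $j$ wins. Take such a point with $J\le J_0+1$ and modify it in four steps, each of which stays in $\Theta$.

1. If $\lambda_1<y_0$, multiply $\lambda$ by $y_0/\lambda_1$. This increases $J$ by at most $K$, by Lemma 3(a). Now $r_j\lambda_j=V(\lambda)\ge r_1y_0$.

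2. Pass to $\lambda'=(1-\eta)\lambda+\eta\hat\lambda$. For a small constant $\eta$, we have $\lambda'_j\ge c$ and $V(\lambda')\le ur_j\lambda'_j$. By convexity, $J(\lambda')\le(1-\eta)J_0+2K$.

3. Put $y=\min\{\lambda'_j,q\}$ and raise the coordinates in $[j+1,\star]$ to at least $y$. Raising them to $\min\{y,y_0\}$ costs at most $K$. By (4) and (9), the rest costs at most $CK\int_{y_0}^q ds/(s(1-s))$.

4. Cap each coordinate $i\ne\star$ at $\mu_\star/(u^2r_i)$, and coordinate $\star$ at $u\theta_\star$. The caps decrease in $i$ and are at least $x_i$, so this costs at most $K$.

The resulting point $\xi$ has $\xi_\star\ge y\ge c$, and $r_i\xi_i\le r_\star y/u$ for $i\ne\star$. If $y=q$, the last inequality follows from the caps. If $y=\lambda'_j$, it follows from

$$r_i\xi_i\le\max\{V(\lambda'),\rho r_\star y\}\le u\rho r_\star y.$$

Lemma 1 now gives

$$p_\star\ge e^{-(1-\eta)J_0-CK},\qquad p_j\le Ce^{-(1-\eta/2)J_0},$$

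and these imply (7). For $j=0$, apply steps 3 and 4 to $\hat\lambda$ with $y=q$. ∎

We now prove the theorem. By Lemma 3(b), $\mathbb P(Z>z)\le Ce^{-z}$. Condition on tapes with $Z\le z$, and put $P_i(t)=\sum_{s<t}p_i(s)$. Both $e^{n_i-(e-1)P_i}$ and $e^{(1-1/e)P_i-n_i}$ are supermartingales. By Ville's inequality, with probability at least $1-2Ne^{-z}$,

$$n_i\le2P_i+2z,\qquad P_i\le2n_i+2z\qquad\text{for all }i,t. \tag{10}$$

Work on this event. We show by downward induction on $j$ that the hypothesis of Lemma 4 holds in every slot with $K=K_j$, where $K_{\star-1}=z$ and $K_{j-1}=e^{CK_j}$. The case $j=\star-1$ is immediate.

Suppose that it holds for some $j\ge1$. By (7), $p_j\le e^{CK_j}p_\star$ in every slot. By (7) and (8), $p_j\le\epsilon p_\star/4$ once both $n_j$ and $n_\star$ reach $C'K_j$, for a suitable constant $C'$.

Up to that time, one of the two counts is at most $C'K_j+1$. In either case, (10) gives $P_j\le e^{CK_j}$. Hence $P_j\le e^{CK_j}+\epsilon P_\star/4$ at all times. Applying (10) again yields $n_j\le\epsilon n_\star+e^{CK_j}$, which completes the induction.

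Now take $j=0$ and $K=K_0$. By (7) and (10), $n_\star(t)\ge e^{-CK}(t-1)/2-z$. Therefore

$$\sum_t\min\{1,e^{CK-cn_\star(t)}\}\le e^{C'K}.$$

Fix $i\ne\star$. By (10), the slots $t\le T$ with $n_i\le C(K+\log T)$ contribute $\mathcal O(K+\log T)$ to $P_i$. By (8), the others contribute at most $1+e^{C'K}$. So $n_i(T+1)\le C\log T+e^{CK_0}$, and $e^{CK_0}\le\exp^{(\star)}(C'z)$.

This proves the first claim. Letting $z\to\infty$ gives the almost sure bound. Taking $z=C^{-1}\log^{(\star)}\sqrt T$ gives the bound on $R(T)$. ∎

## Appendix C: Proof of Theorem 2(a)

Choose $u$ so that $u^4\mu_k<r_\star\theta_a$ whenever $a\le\star$ and $k\notin[a,\star]$. We prove that any fixed tapes with $Z\le z$, where $z\ge1$, satisfy

$$\mathbb E\Big[\sum_{i\ne\star}n_i(T+1)\,\Big|\,\text{tapes}\Big]\le C(\log T+ze^z). \tag{11}$$

The theorem then follows from Lemma 3(b).

*Step 1: $p_\star\ge ce^{-z}$.* Put $\tilde L(\lambda)=\sum_i\max\{L_i(\lambda_i),L_i(x_i)\}$, so that $L\le\tilde L\le L+z$. Among the minimizers of $\tilde L$ on $\Theta$, let $\lambda$ be nearest to $x$. Then $J(\lambda)\le z$.

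The $i$th term of $\tilde L$ is convex and is minimized at $x_i$. Hence no set of coordinates of $\lambda$ can be moved toward $x$ within $\Theta$. In particular, $\lambda_N\ge\min_ix_i\ge c$.

Let $k$ maximize $r_k\lambda_k$ over $k\ne\star$, and put $y=ur_k\lambda_k/r_\star$. Suppose that $\lambda_\star<y$. Then $V(\lambda)\le ur_k\lambda_k$, so $\lambda_{k+1}<\lambda_k$ if $k<N$. Coordinate $k$ can thus be lowered within $\Theta$, which forces $\lambda_k\le x_k\le u\theta_k$.

Every $a\le\star$ with $\lambda_a<y$ satisfies $k\notin[a,\star]$, because $k<\star$ implies $y<\lambda_k$. For these arms, $y\le u^2\mu_k/r_\star\le x_a$. Raising them all to $y$ is a move toward $x$ within $\Theta$, a contradiction.

So $\lambda_\star\ge y$, and $\star$ wins at $\lambda$ by a constant margin. Lemma 1 gives the claim.

*Step 2: $p_i\le e^{Cz}(e^{-cn_i}+e^{-cn_\star})$ for $i\ne\star$.* Let $a=i+1$ if $i<\star$, and $a=1$ otherwise. Put $y=u^3\mu_i/r_\star$. Then $y\le\theta_{a'}/u$ for all $a'\in[a,\star]$, so (5) gives $X_{a',\star}(y)\ge cn_\star-Cz$. If $i$ wins with $\lambda_i<u^2\theta_i$, then $u\lambda_\star\le\min\{y,\lambda_{a-1}\}$. Apply (3) and (6).

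*Step 3: counting.* By Step 1, the expected number of slots with $n_\star=m$ is at most $Ce^z$. By Step 2, after its first $C(z+\log T)$ uses, the expected number of further uses of arm $i$ is at most

$$1+Ce^z\sum_{m\ge0}\min\{1,e^{Cz-cm}\}\le Cze^z.$$

This proves (11). ∎

## Appendix D: Proof of Theorem 2(b)

Fix $j<\star$ and $k\notin[j,\star]$ with $r_\star\theta_j<\mu_k$. Put $v=\max\{\rho\mu_k,r_\star\theta_j\}$, and choose $u$ so that $u^4v<\mu_k$. Define two auxiliary channels.

- The channel $\theta'$ has $\theta'_j=\theta_j$ and $\theta'_i=\min\{\sqrt\rho\,\mu_j/r_i,\theta_k\}$ for $i\ne j$. Its best arm is $j$.
- The channel $\theta''$ equals $\theta'$, except that $\theta''_k=\theta_k$. Its best arm is $k$, and its second-best throughput is $\mu_j$. Since $r_k\theta''_a>\mu_j$ for all $a\le k$, we have $\sigma(\theta'')<0$.

With constants $A_1,A_2,A_3\ge2$ chosen large in this order, set

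$$M=\lceil\log^2T\rceil,\quad h=\lceil A_1\log M\rceil,\quad t_1=\lceil M^{A_2}\rceil,\quad H=\lceil A_3\log M\rceil.$$

Let $Q'$ be the law under which the tapes follow $\theta''$, except that the first $h$ entries of tape $k$ follow $\theta'_k$. Let $Q$ be the same, except that each tape $i\ne j,k$ reverts to $\theta_i$ after $H$ entries. At most $NH$ entries have different laws under $Q$ and the true law $\mathbb P$. Hence $\mathbb P\ge e^{-CH}Q\ge M^{-C}Q$.

*Step 1: entering the trap.* Let $E$ be the event that, after $t_1$ slots,

$$n_j\ge M/2,\qquad \sum_{i\ne k}n_i\le\sqrt{t_1},\qquad n_i\le H\quad(i\ne j,k).$$

We have $Q(E)=Q'(E)$. We show that each requirement holds with $Q'$-probability tending to 1.

First, the run agrees with a run on $\theta'$ until $k$ is used more than $h$ times. By Theorem 1 for $\theta'$, with probability tending to 1, the arms other than $j$ take at most $h$ of the first $M$ slots. This gives the first requirement.

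Second, by Lemma 3(c) we may assume that $Z\le Ch$ with respect to $\theta''$. For large $A_2$, (11) bounds the expectation of $\sum_{i\ne k}n_i$ by $t_1^{1/3}$. Markov's inequality gives the second requirement.

Third, consider a slot in $(M,t_1]$ in which all arms other than $j,k$ have counts at most $H$, and one of them has $n_i=H$. If $i$ wins with $\lambda_i<u^2\theta'_i$, then $V<\mu_j/u^2$, so $u\lambda_j\le\theta_j/u$. Since $k<j$ implies $\theta_k>\theta_j$, we have $X_{a,j}(\theta_j/u)\ge cM-CH$ for all $a\le j$. By (3) and (6),

$$p_i\le e^{Ch-cH}+e^{CH-cM}.$$

This is $o(1/t_1)$ for large $A_3$, and a union bound gives the third requirement.

*Step 2: staying in the trap.* Work under $Q$, on $E$. By Lemma 3(c) we may assume that $Z\le CH$ with respect to $\theta$. Call arm $i$ *weak* if $\mu_i\le v$. Stop at the first slot after $t_1$ that uses an arm in $[j,\star]$, or a weak arm with $n_i\ge M$.

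Until then, weak arms have counts at most $\sqrt{t_1}$. Every other arm $i<k$ has $\theta_i>\theta_k$. Hence $X_{a,k}(\theta_k/u)\ge ct_1$ for all $a\le k$, and (3) gives $\pi(V\le\mu_k/u^2)\le Ce^{-ct_1}$.

If instead $V>\mu_k/u^2$, then $V>u^2v$, and there are two ways to stop.

- A weak arm $i$ with $n_i\ge M$ wins. Then $\lambda_i\ge u^2\theta_i$, and (6) applies.
- An arm $i\in[j,\star]$ wins. Then $\lambda_i\ge u^2\theta_j$. Since $X_{j,i}(u\theta_j)\le CH-cM$, (2) applies.

The stopping probability is therefore at most $Ce^{-cM}=o(1/T)$ per slot. With $Q$-probability tending to 1, arm $\star$ is never used in $(t_1,T]$. Thus $R(T)\ge cM^{-C}(T-t_1)$. ∎

## Appendix E: Proof of Theorem 3

### A. The Channel

Let $G=d+3$. Split the arms, in increasing order of rate, into groups of sizes $1,2,\dots,G$. Label group $g$, again in increasing order of rate, as

$$(g,g),\ (g,g-1),\ \dots,\ (g,1).$$

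Rank the arms $(g,l)$ by increasing $l$, breaking ties by increasing $g$. With three groups, for illustration, the ranks in rate order would be $1\mid4,2\mid6,5,3$.

Give the arm of rank $s$ the success probability $\frac12(16r_N/r_1)^{s-N}$. Throughput increases with rank, so $\star=(G,G)$.

We show that the arms can take the lead in order of rank. In *epoch* $s\in[G,N-1]$, let $k$ and $b$ be the arms of ranks $s$ and $s+1$. Arms of rank below $s$ are *old*, and those of rank above $s+1$ are *future* arms.

Let $I=[k+1,b-1]$ if $k<b$, and $I=[1,b-1]$ otherwise. Let $\gamma_s$ be the largest rank of an old arm in $I$. There are two cases.

| $k$ | $b$ | Arm of rank $\gamma_s$ |
|---|---|---|
| $(g,l)$ with $g<G$ | $(g+1,l)$ | $(g,l-1)$ |
| $(G,l)$ | $(l+1,l+1)$ | $(l,l)$ |

We use three properties of this layout.

(P1) The sequence $\gamma_s$ is strictly increasing, with $\gamma_G=1$.

(P2) If $f\in I$ is a future arm, then $k<f$ and all arms in $[f,b-1]$ are future arms.

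(P3) Every future arm $f\notin I$ has an old arm $j<f$, of rank above $\gamma_s$, with $k,b\notin[j,f]$.

The first two can be read from the table. For (P3) in the first row, take $j=(l,l)$ if $f<k$, and $j=(g+1,l-1)$ if $f>b$. In the second row, take $j=(l+1,l)$.

### B. One Epoch

Condition on tapes with $Z\le z_0$, where $z_0\ge1$ is a constant with $\mathbb P(Z\le z_0)\ge1/2$. Let $M$ be large. Write $\nu_i$ for the count of the arm of rank $i$ at the first slot $t$ of an epoch, and put $K=\nu_{\gamma_s}$. Call the state *$s$-good* if:

- $b$ and all future arms are unused;
- $K\ge M$ and $\log t\le K/\sqrt M$;
- $\nu_i\le K$ for $i\le\gamma_s$, and $\nu_{i+1}\ge M\nu_i$ for $\gamma_s\le i<s$.

*Lemma 5:* There are constants $c_1,A>0$ such that, from an $s$-good state, the following hold with probability tending to 1 as $M\to\infty$, uniformly over such states. Arm $b$ is unused up to slot $e^{c_1K}$. At slot $\lceil e^{AK}\rceil$ we have $n_k\ge e^{c_1K}/2$, and the state is $(s+1)$-good if $s<N-1$.

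*Proof:* We choose $A$, then a large constant $B$, and then let $M\to\infty$. The constants $c,C$ do not depend on $A$ or $B$. Stop if a future arm is used, or if an old arm with count at least $BK$ is used. All estimates below apply up to that time.

Lemma 4 can be used with $b$ as the best arm. Indeed, the future arms have no data, so the data remain $z_0$-regular for the channel in which they are given the success probability of rank 1.

*Step 1: stopping is unlikely.* Old counts are at most $(B+1)\nu_s/M$. By (5), $X_{a,k}(\theta_k/2)\ge cMK$ for all $a\le k$. So (3) gives $\pi(V\le\mu_k/4)\le Ce^{-cMK}$.

Put $y=\mu_k/(8r_N)$. Every old arm has $\theta_i\le y/2$, and if $V>\mu_k/4$ the winner's coordinate exceeds $2y$. Hence (2) gives

$$p_f\le Ce^{-cn_j}+Ce^{-cMK} \tag{12}$$

whenever $j\le f$ is old and $[j,f]$ contains only old or unused arms.

The epoch has at most $e^{AK}$ slots. For large $B$, (12) with $j=f$ shows that old arms cause a stop with probability $o(1)$. By (P3), the same holds for future arms outside $I$.

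Now let $f\in I$ be a future arm, and use (P2). If $f$ wins with $\lambda_f\ge4\theta_k$, apply (2) to $[k,f]$ at level $2\theta_k$. If it wins with $\lambda_f<4\theta_k$, then $u\lambda_b\le\lambda_f$, and we apply (3) to $[f+1,b]$ at level $4\theta_k$. This gives $p_f\le Ce^{-cn_b}+Ce^{-cMK}$.

Also, (12) gives $p_f\le Ce^{-cK}$. Lemma 4, with $j=f$ and parameter $z_0$, gives $p_f\le Cp_f^{\,c}p_b$. Combining the three bounds,

$$p_f\le Ce^{-c\max\{K,n_b\}}p_b+Ce^{-cMK}.$$

For each $m$, the expected sum of $p_b$ over the slots with $n_b=m$ is at most 1. So $f$ causes a stop with probability at most $C\sum_me^{-c\max\{K,m\}}+o(1)=o(1)$.

*Step 2: $b$ waits exponentially long.* While $b$ is unused, (12) gives $p_b\le Ce^{-cK}$. For small $c_1$, it therefore stays unused up to slot $e^{c_1K}$ with probability $1-o(1)$. Old arms take at most $N(BK+1)$ slots of the epoch, so $n_k\ge e^{c_1K}/2$.

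*Step 3: $b$ takes over.* With probability $1-o(1)$, (10) holds with $z=K$ for the increments since the start of the epoch. We claim that $n_j\le\epsilon n_b+CK$ for all $j\in I$, by downward induction on $j$.

The claim is trivial for future arms. For old $j$, the induction hypothesis allows us to apply (7). Together with (12), it gives $p_j\le\epsilon p_b/4$ once $n_j\ge C'K$. Since $n_j\le K$ initially, (10) proves the claim for $j$.

Lemma 4, with $j=k$ if $k<b$ and $j=0$ otherwise, now yields

$$p_k\le e^{CK}p_b,\qquad p_k\le e^{CK}(e^{-cMK}+e^{-cn_b}).$$

Use the first bound while $n_b\le K^2$ and the second afterward. By (10), $n_k\le e^{C_1K}$ throughout the epoch, with $C_1$ independent of $A$. Take $A=C_1+1$. At the end of the epoch, $n_b\ge e^{AK}/2\ge Mn_k$.

*Step 4: the new state is good.* Old arms of rank above $\gamma_s$ have not been used. Those of rank at most $\gamma_s$ have counts at most $BK+1\le MK$. Also, $n_k\ge e^{c_1K}/2\ge Mt$. By (P1), the new value $K'$ is at least $MK$, so $AK+1\le K'/\sqrt M$. With Step 3, these facts give all the conditions. ∎

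### C. Chaining the Epochs

Each arm wins by a positive margin at some fixed point of $\Theta\cap(0,1)^N$, where $J\le Ct$ in slot $t$. By Lemma 1, $p_i(t)\ge e^{-Ct}$.

Hence, with probability at least $\exp(-CM^{2G})$, the run begins by using the arm of rank $i$ exactly $M^i$ times for $i=1,\dots,G$, and no other arm. The resulting state is $G$-good. From it, Lemma 5 succeeds in every epoch with probability at least $1/2$.

Arm $(G-1,1)$ starts with at least $M$ uses. For $l=2,\dots,G-1$, arm $(G-1,l)$ reaches at least $e^{c_1K}/2$ uses, where $K$ is the count of $(G-1,l-1)$. In the last epoch, $\star$ waits for $e^{c_1K}$ slots, where $K$ is the count of $(G-1,G-1)$. So $\star$ is unused up to slot $\exp^{(G-1)}(cM)$.

Taking $M=\lceil c^{-1}\log^{(G-1)}T\rceil$, we obtain, for large $T$,

$$R(T)\ge cT\exp\big(-C(\log^{(G-1)}T)^{2G}\big)\ge\frac{T}{\log^{(G-3)}T}=\frac{T}{\log^{(d)}T}.\qquad∎$$
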